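# Active, anytime-valid risk control for models and populations that keep changing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Karampatziakis and Mineiro (2024) calibrate risk controlling prediction sets from actively chosen labels, with a guarantee that holds at all times. Their model and population are fixed, and they leave distribution shift open. We allow both the model and the covariate distribution to change in every round, in a way that may depend on all labels collected so far. We determine how many labels are needed to keep the *current* risk in $[\theta-\varepsilon,\theta]$ in every round.

Let $N(\delta)$ count the moves of size greater than $\delta$ made by the model and population. Up to a logarithmic factor, which we also identify, the minimax number of labels is $\varepsilon^{-2}\big(\int_\varepsilon^1\sqrt{N(\delta)}\,d\delta\big)^2$. One procedure attains this without knowing $N$. Passive labeling needs at least of order $\varepsilon^{-2}\int_\varepsilon^1N(\delta)\,d\delta$ labels, which can be larger by a factor $1/\varepsilon$. When likelihood ratios are bounded, the logarithmic factor does not grow with time, so a constant labeling rate certifies infinitely many adaptively chosen models simultaneously. When they are unbounded, this is impossible.

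## 1 Introduction

A risk controlling prediction set (RCPS; Bates et al., 2021) is a statement about one model on one population. In production, neither stays fixed for long. Each change invalidates the calibration, and often the old labels cannot repair it, as in the following situations.

- *Continual training.* Expert labels bought for calibration are added to the training set. The next model has seen them, so its losses on them are biased.
- *Fine-tuning a language model.* Each update changes the responses that a safety filter must screen, and may produce responses unlike any labeled so far.
- *Public audits.* The labels supporting a certificate are published, and the developer of the next model can read them.

One can recalibrate from scratch after every noticeable change. We ask how much of that cost is necessary.

**Setup.** Let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, and let $\nu$ be a probability measure on $\mathcal X$. Labels follow a fixed, unknown kernel $P(y\mid x)$, on which we make no assumption. In round $t=1,2,\dots$ the environment announces

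- a covariate density $w_t\le W$ with respect to $\nu$, where $W\in[1,\infty]$ is known, and
- the loss $r_t(x,y,\beta)\in[0,1]$ of the current model at each threshold $\beta\in[0,1]$.

Both may depend on $P$ and on the whole past, including our labels and random choices. We then query any number of labels, each an independent draw from $P(\cdot\mid x)$ at a point $x$ of our choice, and output $\widehat\beta_t$.

Only labels are charged: we can sample from, and integrate against, the covariate distributions. The case $W=1$ is retraining without shift. The case $W=\infty$ requires no overlap between rounds.

Write $h_t^\beta(x,y)=w_t(x)r_t(x,y,\beta)$, and for a function $f(x,y)$ let

$$\rho(f)=\int\sum_y f(x,y)P(y\mid x)\,d\nu(x),\qquad \|f\|=\int\max_y|f(x,y)|\,d\nu(x).$$

The risk in round $t$ is $\rho_t(\beta)=\rho(h_t^\beta)$. Note that $|\rho(f)|\le\|f\|$, and that computing $\|f\|$ requires no labels.

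**Assumption 1.** The loss $r_t$ is nonincreasing in $\beta$ and vanishes at $\beta=1$. The map $\beta\mapsto h_t^\beta$ is continuous in $\|\cdot\|$, and $\rho_t(0)\ge\theta$.

**Example: a safety filter.** Let $x$ be a response of a language model, with likelihood $w_t(x)$ relative to a reference model. It is released if a score $s_t(x)\in[0,1]$ exceeds $\beta$, so $r_t(x,y,\beta)=\mathbf 1\{s_t(x)>\beta,\ y=\texttt{harmful}\}$. Assumption 1 holds if the score has no atoms and at least a fraction $\theta$ of unfiltered responses is harmful.

**Definition 1.** A procedure has *$(\theta,\alpha,\varepsilon)$-anytime-valid risk control* if

$$\Pr\big(\theta-\varepsilon\le\rho_t(\widehat\beta_t)\le\theta\ \text{ for all }t\big)\ge1-\alpha .$$

The lower inequality rules out needlessly large prediction sets. Throughout, $0<\varepsilon\le\min\{\theta,1/2\}$ and $0<\alpha\le1/2$. The letters $c,C$ denote positive universal constants.

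**Definition 2.** Let $d(s,t)=\sup_\beta\|h_s^\beta-h_t^\beta\|$. A *move* of size $d(s,t)$ is a pair of rounds $s<t$. Let $N_t(\delta)$ be one plus the largest number of moves $s_1<t_1\le s_2<t_2\le\dots\le t$ that all have size greater than $\delta$.

For miscoverage without shift, $d$ is the probability that two models output different sets, maximized over thresholds. For a fixed model, $d$ is at most twice the total variation distance between the covariate distributions.

**Our contributions.**

1. *The label complexity of continual risk control.* We give a procedure that is valid in every environment and whose label cost is governed by $(\int\sqrt{N_t})^2$ (Theorem 1). We prove a corresponding lower bound for every profile $N$ and every procedure (Theorem 2). Under mild conditions the bounds agree up to constants (Corollary 1).
2. *Active labeling changes the rate.* Passive procedures pay at least $\int N$ in place of $(\int\sqrt N)^2$. For updates that scale like a random walk, this is $\varepsilon^{-3}$ against $\varepsilon^{-2}$, up to logarithms.
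3. *An infinite horizon needs no growing penalty.* A union bound over $t$ models costs a factor $\log t$. We remove it whenever $W<\infty$ by learning a label predictor, and show that it is necessary when $W=\infty$.

**Related work.** Xu et al. (2024) use a labeling policy and a predictor to reduce variance for a fixed model and population. Hultberg et al. (2026) obtain anytime-valid risk control for a fixed model under one known shift, with all points labeled. Renggli et al. (2019), Balachandran (2026) and Zhou et al. (2026) save labels when comparing a model with its update, by labeling only where the two disagree. Our question concerns the joint cost of an unbounded sequence of updates. Section 5 discusses further work and the origins of our techniques.

## 2 Anytime-valid risk control through checkpoints

Our label bound involves one regularity quantity, an analogue of the disagreement coefficient of Hanneke (2007). Let $\kappa_t\in[1,\infty]$ be the least $\kappa\ge1$ such that every round $s\le t$ has a threshold $\beta_s^*$ with

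$$\|h_s^\beta-h_s^{\beta_s^*}\|\le\kappa\,|\rho_s(\beta)-\theta|\quad\text{for all }\beta. \tag{1}$$

For the safety filter, (1) says that every band of scores with one end at $\beta_s^*$ has harm rate at least $1/\kappa$. The procedure knows neither $\kappa_t$ nor $N_t$, and its validity does not depend on them.

**Theorem 1.** *There is a procedure such that, in every environment satisfying Assumption 1, the following holds with probability at least $1-\alpha$. For all $t$, we have $\theta-\varepsilon\le\rho_t(\widehat\beta_t)\le\theta$, and the number of labels queried in the first $t$ rounds is at most*

$$C\kappa_t^2\log|\mathcal Y|\cdot\frac{S_t^2}{\varepsilon^2}\,\log\frac{\min\{\kappa_tS_t,\,W\}\log(e|\mathcal Y|)}{\alpha\varepsilon},\qquad S_t=\int_{\varepsilon/16}^1\sqrt{N_t(\delta)}\,d\delta .$$

The main component is a *tracker*. It receives adaptively chosen functions $g_1,g_2,\dots$ with $0\le g_k\le W$ and $\|g_k\|\le1$, and estimates each $\rho(g_k)$ to a given accuracy $\eta\le1/4$. Its parameters are

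$$J=\lceil\log_2(2/\eta)\rceil,\qquad \zeta=\frac{\eta^2}{256},\qquad K=\frac{2W\log|\mathcal Y|}{\zeta^2},$$

$$A_0=\Big(\frac{400(K+1)}{\alpha}\Big)^2,\qquad \Lambda_A=20\log\frac{\min\{A,A_0\}}{\alpha\eta}.$$

Thus $\eta/4\le2^{-J}\le\eta/2$, and $J+1\le\min\{2/\eta,\Lambda_A\}$ for $A\ge2$. Define $N_k^g(\delta)$ as in Definition 2 for the sequence $g_1,\dots,g_k$ and the norm $\|\cdot\|$. Put

$$\Sigma_k=\sum_{j=0}^J2^{-j}\sqrt{N_k^g(2^{-j})}.$$

### 2.1 Active sampling of increments

The tracker runs in phases with *capacities* $A=2,4,8,\dots$. In each phase it grows a forest with levels $0,\dots,J$ and maintains a current root-to-leaf *chain* $v_0,\dots,v_J$.

A node $v$ stores a past input $g_v$, its checkpoint. It also stores an estimate $\widehat\rho_v$ of $\rho(f_v)$, where $f_v=g_v-g_{\mathrm{parent}(v)}$, or $f_v=g_v$ for a root. An input $g$ is processed as follows.

1. Find the largest $j$ such that $\|g-g_{v_j}\|\le2^{-j}$ and $v_j$ has fewer than 16 children. Take $j=-1$ if there is none.
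2. Replace $v_{j+1},\dots,v_J$ in the chain by new nodes that all store $g$, each a child of its predecessor in the chain.
3. Let $m_l$ count the level-$l$ nodes of this phase, including the new ones. If $\sum_l2^{-l}\sqrt{m_l}>A$, discard the forest, double $A$ and process $g$ again.
4. Compute $\widehat\rho_v$ for the new nodes, from the top down. Return $\sum_{l}\widehat\rho_{v_l}$.

A level-$j$ node has $\|f_v\|\le\min\{1,2^{1-j}\}$. If $v$ is the $i$th level-$j$ node of its phase, set

$$s_v^2=\frac{\eta^2}{10^4\Lambda_A}\cdot\frac{2^{-j}\sqrt i}{A},\qquad n_v=\Big\lceil\frac{4^{1-j}}{s_v^2}\Big\rceil,\qquad \tau_v=16s_v+\frac{\eta^2}{32}.$$

Levels that change often are thus given a larger share of the permitted variance.

Let $D_v(x)=\max_y|f_v(x,y)|$. A *draw* for $v$ samples $X$ with density $D_v/\|f_v\|$, queries its label $Y$, and returns

$$Z=\|f_v\|\,f_v(X,Y)/D_v(X).$$

If $\|f_v\|=0$, it returns $0$. Without shift, this amounts to running the labeling policy $q(x)=D_v(x)$ on the unlabeled stream.

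A *batch* is $n_v$ independent draws, and $\bar Z_k$ is the mean of the first $k$ batches. We have $\mathbb EZ=\rho(f_v)$ and $|Z|\le2^{1-j}$. By Hoeffding's lemma, given the past,

$$\bar Z_k-\rho(f_v)\ \text{ is sub-Gaussian with variance proxy }s_v^2/k. \tag{2}$$

**Lemma 1.** *Let $n^*=8\cdot10^4\Lambda_AA/\eta^2$. The following hold for the nodes that reach step 4 in the phase with capacity $A$.*

*(a) Every chain has $\sum_v s_v^2\le\eta^2/(10^4\Lambda_A)$.*

*(b) There are at most $16A^2/\eta^2$ nodes, each has $n_v\le n^*$, and $\sum_vn_v\le2An^*$.*

*(c) If the phase has begun by input $k$, then $A\le4\Sigma_k$.*

*Proof.* Step 3 enforces $\sum_j2^{-j}\sqrt{m_j}\le A$. This gives (a), and also $\sum_jm_j\le4^JA^2\le16A^2/\eta^2$.

Since $2^{-j}\sqrt i\le A$ and $2^{-j}\ge\eta/4$, the number rounded up in $n_v$ is at least 1. Hence $n_v\le n^*2^{-j}/\sqrt i$. Summing over $i\le m_j$ and over $j$ gives (b).

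For (c), a level-$j$ node is replaced only if it has 16 children or the input is more than $2^{-j}$ from its checkpoint. The moves of the second kind do not overlap. Counting also the nodes that trigger a restart, and setting $m_{J+1}=0$, we obtain

$$m_j\le N_k^g(2^{-j})+m_{j+1}/16 .$$

Take square roots, multiply by $2^{-j}$ and sum. This gives

$$\sum_j2^{-j}\sqrt{m_j}\le\Sigma_k+\tfrac12\sum_j2^{-j}\sqrt{m_j}.$$

So only phases with capacity below $2\Sigma_k$ can have ended. Since $\Sigma_k\ge1$, the claim also holds for the first phase. ∎

In an *early* phase, meaning $A\le A_0$, we set $\widehat\rho_v=\bar Z_1$. If $W=\infty$, all phases are early.

### 2.2 Removing the horizon through prediction

In a *late* phase, $A>A_0$, the factor $\Lambda_A$ has stopped growing. Some batches will therefore be badly wrong, and we use them only to check a guess. A misleading batch cannot spoil a good guess, and we will show that few guesses are bad.

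The tracker keeps a predictor $\widehat P(y\mid x)$, initially uniform and retained across phases. Let $R=\lceil A^{1/4}\rceil$. At a late node $v$ it proceeds as follows.

1. Compute the guess $G_v=\int\sum_yf_v(x,y)\widehat P(y\mid x)\,d\nu(x)$. Declare an *audit* with probability $1/R$.
2. If there is no audit, draw up to $R$ batches. At the first $k$ with $|\bar Z_k-G_v|\le\tau_v$, stop and *accept* the guess: $\widehat\rho_v=G_v$.
3. If there is an audit or the guess is not accepted, use all $R$ batches and set $\widehat\rho_v=\bar Z_R$. If moreover $|\bar Z_R-G_v|>\tau_v/4$, *update* the predictor:

$$\widehat P_{\rm new}(y\mid x)\propto\widehat P(y\mid x)\,e^{\lambda f_v(x,y)},\qquad\lambda=\frac{\zeta}{W}\operatorname{sign}(\bar Z_R-G_v).$$

For the analysis, imagine that all $R$ batches are generated, and that only those used are revealed and charged. Call a late node *regular* if $|\bar Z_R-\rho(f_v)|\le s_v$. Write $e_v=\rho(f_v)-G_v$.

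**Lemma 2.** *At most $K$ updates occur before the first irregular node.*

*Proof.* Consider an update at a regular node. Since $s_v\le\tau_v/16$, the error $e_v$ has the sign of $\lambda$, and $|e_v|\ge\tau_v/8\ge\zeta$.

The potential $\int\mathrm{KL}\big(P(\cdot\mid x)\,\|\,\widehat P(\cdot\mid x)\big)\,d\nu$ is nonnegative and starts at most at $\log|\mathcal Y|$. By Hoeffding's lemma, the update changes it by

$$-\lambda\rho(f_v)+\int\log\sum_y\widehat P(y\mid x)e^{\lambda f_v(x,y)}\,d\nu\ \le\ -\lambda e_v+\frac{\lambda^2}{2}\int D_v^2\,d\nu\ \le\ -\frac{\zeta^2}{2W}.$$

The last step uses $D_v\le W$ and $\|f_v\|\le1$. ∎

**Proposition 1.** *With probability at least $1-\alpha$, for all $k$, the tracker's answer is within $\eta$ of $\rho(g_k)$, and the first $k$ inputs use at most*

$$C\,\frac{\Sigma_k^2}{\eta^2}\log\frac{\min\{\Sigma_k,\,W\log(e|\mathcal Y|)\}}{\alpha\eta}$$

*labels.*

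The proof is in Section 4.1.

### 2.3 From risk estimates to thresholds

Run one tracker with $\eta=\varepsilon/8$. To *try* $\beta$ in round $t$ is to give it the input $h_t^\beta$. Call $\beta$ *high* if the answer exceeds $\theta-2\eta$, *low* if the answer is below $\theta-6\eta$, and *suitable* otherwise.

Let $s$ be the last round in which a search was run. If $d(s,t)\le\eta$, keep the previous threshold. Otherwise, and in round 1, run the following search and output the first suitable threshold it tries.

1. Try the previous threshold $\beta_0$. In round 1 take $\beta_0=1$.
2. If $\beta_0$ is high, try thresholds $\beta_i>\beta_0$ with $\|h_t^{\beta_i}-h_t^{\beta_0}\|=2^i\eta$ for $i=1,2,\dots$, until one is not high. Use the endpoint 1 when no such threshold exists. If $\beta_0$ is low, proceed symmetrically toward 0.
3. Now $\beta_0$ and the last $\beta_i$ form a bracket with one high end and one low end. Bisect it repeatedly, preserving this property. Each midpoint is chosen to halve the bracket's width as measured by $m(\beta)=\int\sum_yh_t^\beta\,d\nu$.

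If $\beta=1$ is found high, $\beta=0$ is found low, or the width falls to $2\eta$ or less, output 1. None of these happens when the tracker is accurate. Section 4.2 shows that this procedure satisfies Theorem 1.

## 3 Optimal label complexity

In this section $\mathcal Y=\{-1,1\}$ and $\theta=1/4$. Let $N:(0,1]\to\{1,2,\dots\}$ be nonincreasing, and let $W$ be a positive integer or $\infty$. Let $\mathcal E(N,W)$ be the class of environments, over all covariate spaces, that always satisfy Assumption 1, $w_t\le W$, $\kappa_t\le3$ and $N_t\le N$.

A procedure is *passive* if every label it queries belongs to a fresh draw from the current covariate distribution. It may still decide adaptively how many labels to query in each round.

**Theorem 2.** *There are universal constants $c,C$ such that the following holds for $\varepsilon\le1/(2C)$ and $\alpha\le1/16$. Suppose that a procedure has $(\theta,\alpha,\varepsilon)$-anytime-valid risk control throughout $\mathcal E(N,W)$. Then in some environment of this class, the expected number of labels it queries in the first $N(\varepsilon)$ rounds is at least*

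$$c\,\frac{Q}{\varepsilon^2}\log\frac{\min\{Q,\,W/\varepsilon\}}{\alpha},\qquad Q=\Big(\int_{C\varepsilon}^1\sqrt{N(\delta)}\,d\delta\Big)^2 .$$

*For passive procedures, the bound holds with $Q=\int_{C\varepsilon}^1N(\delta)\,d\delta$. When $W=\infty$, both bounds hold even for a fixed model and covariate distributions chosen in advance.*

The proof is in Section 4.3. The two values of $Q$ parallel the quantities $(\mathbb E\sigma(X))^2$ and $\mathbb E\sigma(X)^2$ that arise for optimal and uniform labeling of a fixed model, where $\sigma$ is the conditional standard deviation of the loss. Here the scale $\delta$ plays the role of the covariate, and $\sqrt{N(\delta)}$ that of $\sigma$.

**Corollary 1.** *In the setting of Theorem 2, let $S=\int_\varepsilon^1\sqrt N$. Suppose that $N(\delta/2)\le D\,N(\delta)$ for all $\delta$, and that $S\ge\alpha/\sqrt\varepsilon$. Up to constants depending only on $D$, the minimax expected number of labels over $\mathcal E(N,W)$ is*

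$$\frac{S^2}{\varepsilon^2}\,\log\frac{\min\{S,W\}}{\alpha\varepsilon}.$$

*Proof.* For the upper bound, run the procedure of Theorem 1. If it is about to exceed its label bound for the class, stop querying and output 1 from then on.

For $x\le1/2$, the condition on $N$ gives $\int_{x/2}^x\sqrt N\le\frac D2\int_x^{2x}\sqrt N$. So the integrals in both theorems are comparable to $S$.

The logarithm in Theorem 2 is therefore at least a constant times $\log(\min\{S,W/\varepsilon\}/\alpha)$. This last quantity is at least $\frac12\log(1/\varepsilon)$ and at least $\log(\min\{S,W\}/\alpha)$. ∎

The condition on $S$ holds for every profile if $\alpha\le\sqrt\varepsilon/2$. For other $\alpha$, it holds once enough change has accumulated.

**Polynomial profiles.** A path has $N_t(\delta)\le1+V\delta^{-p}$ if $\sum_id(s_i,t_i)^p\le V$ for all non-overlapping moves. Steady drift corresponds to $p=1$, and $p=2$ is the scaling of a random walk.

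Take $N(\delta)=\lceil V\delta^{-p}\rceil$ with $V\ge1/\varepsilon$. Evaluating the integrals gives the following orders, in units of $V\log\frac{\min\{V,W\}}{\alpha\varepsilon}$ and with constants depending on $p$.

| Profile | Active (minimax) | Passive (lower bound) |
|---|---|---|
| $p=1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $1<p<2$ | $\varepsilon^{-2}$ | $\varepsilon^{-1-p}$ |
| $p=2$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-3}$ |
| $p>2$ | $\varepsilon^{-p}$ | $\varepsilon^{-1-p}$ |

For comparison, recalibrating from scratch after every move of size $\varepsilon$ costs about $V\varepsilon^{-2-p}$ labels.

**Fixed label budgets.** Suppose that $W<\infty$, $\kappa_t\le3$, and $N_t(\delta)\le1+t\,n(\delta)$ for some function $n$. By Theorem 1, with probability at least $1-\alpha$, the long-run number of labels per round is at most

$$C\varepsilon^{-2}\Big(\int_{\varepsilon/16}^1\sqrt{n(\delta)}\,d\delta\Big)^2\log\frac{W}{\alpha\varepsilon}.$$

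The choice $n\equiv1$ is always allowed. Hence a constant budget sustains a constant slack forever, however large the updates are. If $W=\infty$, Theorem 2 with $N\equiv t$ shows that the first $t$ rounds can require $ct\varepsilon^{-2}\log(t/\alpha)$ labels, so no constant budget suffices.

## 4 Omitted proofs

### 4.1 Proof of Proposition 1

Order the nodes by creation. "The past" of a node is everything generated before its audit coin and batches.

**Step 1: irregular nodes.** By (2) and Lemma 1(b), a late phase contains an irregular node with probability at most $32A^2\eta^{-2}e^{-R/2}$.

We have $K\ge2^{16}\eta^{-4}$ and $A>A_0\ge2^{64}$. Hence $A^{5/2}e^{-R/2}\le1$, and this probability is at most $K/\sqrt A$. Summing over powers of two $A>A_0$ gives less than $\alpha/4$.

From now on, halt the process just after its first irregular node. It suffices to bound the remaining failure probabilities for the halted process.

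**Step 2: few guesses are bad.** Call a late node *wrong* if $|e_v|>\tau_v/2$, and *hard* if $|e_v|>2\tau_v$. Both properties are determined by its past.

An audited wrong node either causes an update or is irregular. By Lemma 2 there are at most $K+1$ such nodes. Since audits have probability $1/R$,

$$\mathbb E[\text{number of wrong nodes in a given phase}]\le R(K+1). \tag{3}$$

A hard node is accepted after $k$ batches only if $\bar Z_k$ deviates from $\rho(f_v)$ by at least $|e_v|/2$ toward $G_v$. Since $|e_v|\ge32s_v$, (2) gives

$$\Pr(\text{accept}\mid\text{past})\le\sum_{k\ge1}e^{-ke_v^2/(8s_v^2)}\le e^{-e_v^2/(16s_v^2)}\le\tfrac12 . \tag{4}$$

A hard node that is not accepted either causes an update or is irregular. Therefore

$$\mathbb E[\text{number of hard nodes in all phases together}]\le2(K+1). \tag{5}$$

**Step 3: accuracy.** Call a node *risky* if it is early or hard. Define

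$$U_v=\frac{(\widehat\rho_v-\rho(f_v))^2}{16s_v^2}$$

if $v$ is early, or is hard and accepted. Set $U_v=0$ otherwise. Every early or regular node satisfies

$$|\widehat\rho_v-\rho(f_v)|\le2\tau_v+4s_v\sqrt{U_v}. \tag{6}$$

Moreover, $\mathbb E[e^{U_v}\mid\text{past}]\le2$. For hard nodes this follows from (4). For early nodes it follows from the standard bound $\mathbb Ee^{a\xi^2/(2s^2)}\le(1-a)^{-1/2}$ for $\xi$ sub-Gaussian with proxy $s^2$, used with $a=1/8$.

Divide the risky nodes into groups: one for each early phase, and a single group for all late phases. Within a group, $\Lambda_A$ takes one value $\Lambda$.

Fix a group, an integer $l$ and a word $b\in\{1,\dots,16\}^J$. Start at the $l$th risky node of the group. Pass to its $b_1$th child, then to that node's $b_2$th child, and so on for as long as these nodes exist.

Whether a new node lies on this path is determined by its past. So the running product of $e^{U_v}/2$ along the path is a nonnegative supermartingale, with at most $J+1$ factors. By Ville's inequality, the probability that the path exists and has $\sum U_v>\Lambda$ is at most

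$$2^{J+1}e^{-\Lambda}\Pr(\text{the $l$th risky node of the group exists}).$$

Sum over words, over $l$ and over groups, using Lemma 1(b) and (5). The total is at most

$$2\cdot32^J\Big[\sum_{A=2,4,\dots}\frac{16A^2}{\eta^2}\Big(\frac{\alpha\eta}{A}\Big)^{20}+2(K+1)\Big(\frac{\alpha\eta}{A_0}\Big)^{20}\Big]\le\frac\alpha4 .$$

Here we used $32^J\le2^{10}\eta^{-5}$, $\eta\le1/4$ and $A_0\ge K+1$. The second term is absent when $W=\infty$.

The nodes above the first risky node of a chain have $U_v=0$. So outside this event, every chain has $\sum U_v\le\Lambda_A$. If also no node is irregular, then (6), Cauchy–Schwarz and Lemma 1(a) bound the total error of the chain by

$$\frac{(J+1)\eta^2}{16}+\big(32\sqrt{J+1}+4\sqrt{\Lambda_A}\big)\frac{\eta}{100\sqrt{\Lambda_A}}\le\frac\eta8+0.36\,\eta<\frac\eta2 .$$

The increments along the chain sum to $g_{v_J}$, which is within $2^{-J}\le\eta/2$ of the input. Every answer is therefore accurate to $\eta$.

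**Step 4: labels.** An early phase uses at most $2An^*$ labels. Fix a late phase, and let $k_v\le R$ be the number of batches used at $v$.

By (3) and Markov's inequality, the wrong nodes use more than $An^*$ labels with probability at most $R^2(K+1)/A$.

At any other node, continuing past batch $k$ without an audit requires $|\bar Z_k-\rho(f_v)|>\tau_v/2\ge8s_v$. Hence

$$\Pr(k_v>k\mid\text{past})\le1/R+2e^{-32k}\qquad(1\le k<R).$$

It follows that $\mathbb E[k_v\mid\text{past}]\le3$ and $\mathbb E[k_v^2\mid\text{past}]\le3R$.

By Lemma 1(b), the conditional means of $n_vk_v$ over these nodes sum to at most $6An^*$. The centered sum is a martingale with variance at most $6RA(n^*)^2$. By Chebyshev's inequality, it exceeds $An^*$ with probability at most $6R/A$.

The phase thus uses at most $8An^*$ labels, except with probability $7R^2(K+1)/A\le28(K+1)/\sqrt A$. These probabilities sum over $A>A_0$ to at most $\alpha/4$.

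Finally, sum $8An^*=C\Lambda_AA^2/\eta^2$ over the capacities $A\le4\Sigma_k$. Since $\log A_0\le C\log\frac{W\log(e|\mathcal Y|)}{\alpha\eta}$, this gives the stated bound. The three failure probabilities total less than $\alpha$. ∎

### 4.2 Proof of Theorem 1

Work on the event of Proposition 1. Monotonicity in $\beta$ has two consequences. First, $\|h_t^\beta-h_t^{\beta'}\|$ does not increase when the interval between $\beta$ and $\beta'$ shrinks. Second,

$$\|h_t^\beta-h_t^{\beta'}\|\le|m(\beta)-m(\beta')|\le|\mathcal Y|\,\|h_t^\beta-h_t^{\beta'}\|. \tag{7}$$

**Risk control.** A high threshold has risk above $\theta-3\eta$, and a low one has risk below $\theta-5\eta$. So 1 is never high and 0 is never low. By (7), every bracket has width above $2\eta$.

Each search therefore ends at a suitable threshold, whose risk lies in $[\theta-7\eta,\theta-\eta]$. Until the next search, the risk of this threshold changes by at most $\eta$. It thus stays in $[\theta-\varepsilon,\theta]$.

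**One search.** Fix $t$ with $\kappa=\kappa_t<\infty$, and let $\ell=\log_2|\mathcal Y|$. Let $t_1<t_2<\dots$ be the search rounds up to $t$. Put $\Delta_1=1$, and $\Delta_l=d(t_{l-1},t_l)>\eta$ for $l\ge2$.

In search $l$, the risk of $\beta_0$ is within $8\Delta_l$ of $\theta$. By monotonicity, the same holds for every $\beta_i$ in step 2 that receives the same verdict as $\beta_0$. By (1), these inputs are within $16\kappa\Delta_l$ of the first input of the search.

The last index $i$ in step 2 therefore has $2^i\eta\le B$, where $B=32\kappa\Delta_l$. All thresholds tried lie between $\beta_0$ and this $\beta_i$, so the inputs of the search have diameter at most $B$.

The distances between consecutive inputs in step 2 sum to at most $2B$. By (7), the $n$th bisection step has length at most $B\min\{1,|\mathcal Y|2^{-n}\}$. These lengths sum to at most $(\ell+2)B$.

Let $a_l$ be the last input of search $l$. Let *segment $l$* consist of $a_{l-1}$, if $l\ge2$, followed by the inputs of search $l$. The extra first step has length at most $\Delta_l$. Hence

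$$\text{segment $l$ has diameter at most }33\kappa\Delta_l\text{ and length at most }161\kappa\ell\Delta_l. \tag{8}$$

**Moves of the input sequence.** Put $\widetilde N(u)=N_t(\max\{u,\eta\})$. For $l<l'$ and $d=d(t_l,t_{l'})$, applying (1) in round $t_{l'}$ gives

$$\|a_l-a_{l'}\|\le d+\kappa(d+7\eta)+7\kappa\eta\le16\kappa\max\{d,\eta\}.$$

There are also at most $N_t(\eta)$ searches. So the sequence $(a_l)$ has at most $\widetilde N(u/(16\kappa))-1$ non-overlapping moves of size greater than $u$.

Consider a move of size greater than $\delta$ in the full input sequence. Cut it at the first and last $a_l$ that it contains, if any. One of the at most three pieces has size greater than $\delta/3$. That piece either joins two of the $a_l$ or lies within one segment. By (8),

$$N^g(\delta)\le\widetilde N\Big(\frac{\delta}{48\kappa}\Big)+\frac{483\kappa\ell}{\delta}\sum_{l:\ \Delta_l>\delta/(99\kappa)}\Delta_l .$$

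For $i\ge0$, at most $\widetilde N(2^{-i})$ of the $\Delta_l$ lie in $(2^{-i},2^{1-i}]$. Choose the integer $q$ with $99\kappa\le2^q<198\kappa$. Then

$$N^g(2^{-j})\le C\kappa\ell\sum_{i=0}^{j+q}2^{j-i}\widetilde N(2^{-i}).$$

Taking square roots termwise and exchanging the sums gives

$$\Sigma\le C\sqrt{\kappa\ell}\sum_{i\ge0}2^{-i}\sqrt{\widetilde N(2^{-i})}\sum_{j\ge i-q}2^{(i-j)/2}\le C\kappa\sqrt\ell\int_0^1\sqrt{\widetilde N(u)}\,du .$$

The last integral is at most $2\int_{\eta/2}^1\sqrt{N_t}=2S_t$. Proposition 1 now gives the label bound. ∎

### 4.3 Proof of Theorem 2

We hide a risk change of order $\varepsilon$ in unknown rounds, divided among all scales. The division makes every scale equally expensive to inspect.

**Step 1: parameters.** Take $C=2^{12}$ and $\gamma=12\varepsilon$. Let $J$ now be the largest integer with $2^{-J}\ge2^{11}\varepsilon$. For $0\le j\le J$, let $\pi_j=2^{-j-5}$, and let $N_j$ be the largest power of two not exceeding $N(2^{-j})$.

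Put $\omega=1/2$ for general procedures and $\omega=1$ for passive ones. Since $N$ is nonincreasing,

$$\Theta:=\sum_{j=0}^J2^{-j}N_j^\omega\ge(Q/2)^\omega .$$

Let $j_0$ be the least $j$ with $N_j^\omega\ge\Theta/4$. It exists because $\Theta\le2N_J^\omega$, and it satisfies $N_{j_0}\ge Q/32$. The levels below $j_0$ contribute at most $\Theta/2$ to the sum.

From now on, $j$ ranges over $j_0,\dots,J$. Define

$$\Psi=\sum_j\pi_jN_j^\omega\ge\Theta/64,\qquad b_j=\gamma N_j^\omega/\Psi .$$

The $b_j$ are nondecreasing, $\sum_j\pi_jb_j=\gamma$, and $b_j\le\gamma/\pi_J\le1/4$. Furthermore,

$$\max_j\frac{b_j^2}{N_j}\le\frac{2^{13}\gamma^2}{Q}\quad(\omega=\tfrac12),\qquad\sum_j\frac{\pi_jb_j^2}{N_j}\le\frac{2^{13}\gamma^2}{Q}\quad(\omega=1). \tag{9}$$

If $W=\infty$, replace it by $N_{j_0}$ in the construction. Let $H$ be the largest power of two at most $1/(4\gamma)$. Let $M$ be the largest power of two at most $\min\{N_{j_0},WH\}$. With the original value of $W$,

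$$M\ge\max\big\{1,\ c\min\{Q,W/\varepsilon\}\big\}. \tag{10}$$

**Step 2: a random environment.** There are $N_J\le N(\varepsilon)$ rounds, after which the last announcement is repeated forever. Split these rounds into $M$ equal consecutive *episodes*.

For each $j$, also split them into $N_j$ equal consecutive *level-$j$ intervals*. Intervals of different levels are regarded as distinct objects. Each lies within one episode. Write $v_j(t)$ for the level-$j$ interval containing $t$.

Let $n$ be a large power of 4, and let $\nu$ be uniform on

$$\mathcal X=\{1,\dots,W\}\times\{0,1/n,\dots,1-1/n\}.$$

Give the episodes distinct pairs $(a_i,z_i)\in\{1,\dots,W\}\times\{0,1/H,\dots,1-1/H\}$. Define the blocks

$$B_{ij}=\{(a_i,u):\ (u-z_i)\bmod1\in[\pi_j,2\pi_j)\}.$$

In episode $i$, the covariate $(a,u)$ has $u$ uniform, with $a=a_i$ if $(u-z_i)\bmod 1<2\pi_{j_0}$ and $a=1$ otherwise. Its density is at most $W$, and $B_{ij}$ has probability $\pi_j$.

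Now draw a random *table* in three stages.

- Independently for each episode $i$, let $\sigma_i=0$ with probability $1/2$. Otherwise let $\sigma_i$ be a uniform round of that episode.
- For each level-$j$ interval $v$ in episode $i$ and each $x\in B_{ij}$, draw an independent fair sign $\xi_v(x)$.
- Given these, draw labels $y(x)\in\{-1,1\}$ independently over $x$, with mean

$$\mu(x)=\sum_{i:\sigma_i\ne0}\ \sum_{j:\,x\in B_{ij}}b_j\,\xi_{v_j(\sigma_i)}(x). \tag{11}$$

The absolute values of the terms in (11) sum to at most $1/2$. Indeed, $\phi=\sum_jb_j\mathbf 1_{[\pi_j,2\pi_j)}$ vanishes below $\pi_J$, is nonincreasing from there on, and has integral $\gamma$. Its sum over $H$ equally spaced points is thus at most $1/4+H\gamma\le1/2$.

Let $P(\cdot\mid x)$ be the point mass at $y(x)$. In round $t$ of episode $i$, let $F_t(x)=\xi_{v_j(t)}(x)$ for $x\in B_{ij}$, and $F_t(x)=1$ outside these blocks.

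The announced classifier $\widetilde F_t$ equals $F_t$, except that it memorizes labels. It returns $y(x)$ at each point queried before round $t$ in one of the first $\sqrt n$ queries. The announced loss is

$$r_t(x,y,\beta)=(1-\beta)\,\mathbf 1\{\widetilde F_t(x)\ne y\}.$$

This is the miscoverage of the set that contains both labels with probability $\beta$, and only $\widetilde F_t(x)$ otherwise.

**Step 3: membership in the class.** Given $\sigma$, the expected error rate of $F_t$ in episode $i$ is $\bar\rho_t=1/2$ if $\sigma_i=0$. Otherwise it is

$$\bar\rho_t=\tfrac12\Big(1-\sum_{j:\,v_j(t)=v_j(\sigma_i)}\pi_jb_j\Big).$$

In particular, $\bar\rho_t=(1-\gamma)/2$ when $t=\sigma_i$.

Call the table *typical* if every $F_t$ has error rate within $\varepsilon/2$ of $\bar\rho_t$. By Hoeffding's inequality, this fails with probability at most $2N_Je^{-n\varepsilon^2/2}$.

Memorized points have mass at most $n^{-1/2}$. So for large $n$ and a typical table,

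$$|\rho_t(\beta)-(1-\beta)\bar\rho_t|\le\varepsilon\qquad\text{and}\qquad\rho_t(0)\ge1/3 .$$

Since $\|h_t^\beta-h_t^{\beta'}\|=|\beta-\beta'|$, Assumption 1 holds and $\kappa_t\le3$.

Two rounds in the same level-$j$ interval differ only on blocks of higher levels and on memorized points. Their distance is at most $\pi_j+n^{-1/2}\le2^{-j-1}$. So $N_t(\delta)\le N_j\le N(\delta)$ for $\delta\in(2^{-j-1},2^{-j}]$.

Any two rounds differ only on two arcs of $u$-values, each of length $2\pi_{j_0}$, and on memorized points. Their distance is at most $8\pi_{j_0}+2n^{-1/2}\le2^{-j_0-1}$. So $N_t(\delta)=1$ for $\delta>2^{-j_0}$.

Finally, $N_t(\delta)\le N_J\le N(\delta)$ for $\delta\le2^{-J}$. Every typical table therefore gives an environment in $\mathcal E(N,W)$.

**Step 4: the information required.** Let $T$ be the procedure's worst-case expected number of labels in the first $N(\varepsilon)$ rounds. We may assume $T<\infty$. Truncate the procedure so that it outputs 1 rather than make more than $\sqrt n$ queries.

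Let $\Pi$ be the joint law of the table and the truncated run. Say that round $t$ *errs* if

$$(1-\widehat\beta_t)\bar\rho_t\notin[\theta-2\varepsilon,\theta+\varepsilon].$$

By Step 3 and Markov's inequality, some round errs with $\Pi$-probability at most $\alpha'=\alpha+o(1)$ as $n\to\infty$. The expected number of labels is at most $T+o(1)$. Let $p_i$ be the probability that the first error occurs in episode $i$, so that $\sum_ip_i\le\alpha'$.

Fix an episode $i$ and a round $t$ in it. Let $\Pi_0$ and $\Pi_t$ denote $\Pi$ conditioned on $\sigma_i=0$ and on $\sigma_i=t$. Let $I_t$ be the divergence $\mathrm{KL}(\Pi_0\|\Pi_t)$ restricted to $(\sigma_{i'})_{i'\ne i}$ and the transcript through round $t$. These variables determine the event

$$E_t=\{\text{no round before episode $i$ errs, and }(1-\widehat\beta_t)/2\le\theta+\varepsilon\}.$$

We have $\Pi_0(E_t)\ge1-2\alpha'\ge1/2$. Under $\Pi_t$, the event $E_t$ implies that round $t$ errs, because $(\theta+\varepsilon)(1-\gamma)<\theta-2\varepsilon$. So the average of $\Pi_t(E_t)$ over the rounds of episode $i$ is at most $2p_i$.

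Data processing gives $I_t\ge\frac12\log\frac1{\Pi_t(E_t)}-\log2$. By Jensen's inequality,

$$\operatorname{avg}_tI_t\ge\tfrac12\log\frac1{8p_i}. \tag{12}$$

**Step 5: the information available.** Given $\sigma$, the table entries at different points $x$ are independent. At a point not yet queried, newly announced signs are fair under both laws. At a point already queried, later announcements and queries only repeat its label. By the chain rule, only first queries contribute to $I_t$.

Suppose that $x$ is first queried in round $s\le t$. Its signs have been revealed for the intervals that have started, and its other signs are still independent and fair. The conditional mean of $y(x)$ is therefore the sum of those terms of (11) whose intervals have started.

The means under $\Pi_0$ and $\Pi_t$ differ only if $x\in B_{ij}$ and $s\in v_j(t)$ for some $j$. In that case they differ by $b_j$. Both lie in $[-1/2,1/2]$, so the query contributes at most $2b_j^2$, by the chi-square bound on the divergence.

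For a level-$j$ interval $v$ of episode $i$, let $L(v)$ count the queries made in $B_{ij}$ during $v$. We have shown that

$$I_t\le2\sum_jb_j^2\,\mathbb E_{\Pi_0}L(v_j(t)).$$

Let $L_{ij}$ be the sum of $L(v)$ over the $N_j/M$ level-$j$ intervals of the episode. Let $L_i$ count all queries made in the episode.

We always have $\sum_jL_{ij}\le L_i$. A passive query falls in $B_{ij}$ with conditional probability $\pi_j$, so passive procedures have $\mathbb E_{\Pi_0}L_{ij}=\pi_j\mathbb E_{\Pi_0}L_i$. In either case, (9) and $\Pi(\sigma_i=0)=1/2$ give

$$\operatorname{avg}_tI_t\le2M\sum_j\frac{b_j^2}{N_j}\,\mathbb E_{\Pi_0}L_{ij}\le\frac{2^{15}M\gamma^2}{Q}\,\mathbb E_\Pi L_i. \tag{13}$$

Sum (12) and (13) over $i$, apply Jensen's inequality to the $p_i$, and let $n\to\infty$. This yields

$$T\ge\frac{Q}{2^{16}\gamma^2}\log\frac{M}{8\alpha}.$$

Since $\alpha\le1/16$, the logarithm is at least $\frac14\log(M/\alpha)$. Together with (10), this proves both bounds.

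**Step 6: shift alone.** When $W=\infty$, we can replace the construction by a simpler one. Let $\mathcal X$ contain one point $x_v$ for each interval $v$, and one further point. In round $t$, give mass $\pi_j$ to each $x_{v_j(t)}$ and the remaining mass to the further point. Use the fixed loss $(1-\beta)\mathbf 1\{y=-1\}$.

Each query returns a fresh sign. Its mean is $b_j$ at the points $x_{v_j(\sigma_i)}$ with $\sigma_i\ne0$, and zero elsewhere. Then $\rho_t(\beta)=(1-\beta)\bar\rho_t$ exactly. Distances are at most $2\pi_j$ within a level-$j$ interval and at most $4\pi_{j_0}$ overall, so the environment lies in the class.

Step 4 is unchanged, and so is the count in Step 5 for passive procedures. For general procedures, let $L(v)$ count all queries at $x_v$ in the first $N_J$ rounds, and put $L_i=\sum_jL_{ij}$. Only queries at the points $x_{v_j(t)}$ contribute to $I_t$, so (13) holds again. The sum $\sum_iL_i$ is still at most the total number of labels, and the conclusion follows as before. ∎

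## 5 Additional related work

Conformal methods for known covariate shift go back to Tibshirani et al. (2019). Shifts that depend on past data are treated by Fannjiang et al. (2022), Prinster et al. (2026) and Guo et al. (2026). Adaptive conformal inference (Gibbs and Candès, 2021) controls coverage averaged over time, and Liang et al. (2026) bound cumulative training-conditional regret under drift. Cheng et al. (2026) study conformal prediction during sequential training. We know of no earlier characterization of the labels needed for simultaneous per-round control in terms of the path of the updates.

Several of our tools come from elsewhere.

- Estimating increments with scale-dependent sample sizes is multilevel Monte Carlo (Heinrich, 1998; Giles, 2008).
- Counting moves and keeping checkpoints at many scales resemble the flip number and difference estimators of adversarially robust streaming (Ben-Eliezer et al., 2020; Woodruff and Zhou, 2021).
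- Lemma 2 is the potential argument of Hardt and Rothblum (2010). Checking a guess against data also appears in Rogers et al. (2020).
- Our lower bound uses the usual change of measure for adaptive sampling (Kaufmann et al., 2016).

Reusable holdouts (Dwork et al., 2015) evaluate adaptively chosen models more cheaply than Theorem 2 allows, by keeping the labels secret. For $W=1$, our result therefore measures the cost of letting the model train on its calibration labels. For $W=\infty$, the last part of Theorem 2 shows that secrecy does not help in the worst case.

## 6 Conclusion, limitations, and future work

The cost of continual risk control is governed by the integral of $\sqrt{N(\delta)}$, a quantity that can be computed without labels. Active labeling and prediction, which reduce variance for a fixed model, have larger effects here. The first improves the dependence on $\varepsilon$ polynomially, and the second removes the penalty for an infinite horizon.

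We assume a finite label space, a fixed label kernel, and exact access to the covariate distributions. We do not bound the number of unlabeled samples. The lower bound is a worst-case statement for each profile, proved for binary labels and $\theta=1/4$. We do not know whether the factor $\kappa_t^2\log|\mathcal Y|$ in Theorem 1 is necessary. When $S<\alpha/\sqrt\varepsilon$, the two bounds can differ by a factor of order $\log(1/\varepsilon)$. Our constants are large, especially $A_0$, and we report no experiments.

A natural next step is to weight the distance $d$ by the conditional noise of the loss. This could combine the rates found here with the variance reduction of Xu et al. (2024).
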